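# High Dimensional Classification with Margin Losses: Rankings and Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a two-class Gaussian mixture with dimension $p$ comparable to the sample size $n$, the square loss is known to be the best convex loss, whatever the ratio $n/p$ and the model parameters. We ask whether the losses below the top can be ranked in the same universal way. We show that the index $\Gamma=\rho'\rho'''/(\rho'')^2$ of a nonincreasing loss $\rho$ gives such a ranking. Among losses whose indices share a sign, our criterion is necessary and sufficient for dominance at all margin offsets. For instance, the probit loss always beats the exponential loss. The logistic loss, although it gives the maximum likelihood estimate, does not: it wins for large $n/p$ and loses near the separability threshold. We explain this reversal by finding the exact behavior of the error at that threshold.

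## 1. Introduction

A linear classifier labels $\mathbf x\in\mathbb R^p$ by the sign of $\boldsymbol\beta^{\mathsf T}\mathbf x$. The vector $\boldsymbol\beta$ is usually fitted to $n$ labelled examples by minimizing a convex, nonincreasing loss of the margins. Support vector machines, logistic regression, probit regression and boosting each use a different loss, and how much this choice matters is an old question (Rosasco et al., 2004).

When $n$ and $p$ are comparable, the question can be treated exactly. Mai & Liao (2019a) found that, for a Gaussian mixture, the error depends on the loss only through the ratio $\|\mathbf c\|/|\mathbf c^{\mathsf T}\mathbf y|$, where $\mathbf c$ is the dual vector of the optimization problem and $\mathbf y$ holds the labels. They deduced that the square loss is optimal for all values of the parameters. This was also proved by Taheri et al. (2020b) and was extended to ridge penalties by Mai & Liao (2019b). Optimal losses for other models were derived by Bean et al. (2013) and Taheri et al. (2020a). Mignacco et al. (2020) and Deng et al. (2022) computed the errors of the standard losses and the ratio at which the mixture becomes separable, as Candès & Sur (2020) had done for the threshold of the logistic model. Recent work treats non-Gaussian data (Mai & Liao, 2024; Yaakoubi et al., 2026).

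These results identify the best loss, or give a nonlinear system that must be solved for each loss and each parameter value. To our knowledge, two non-optimal losses have so far been compared only numerically. Yet the optimal loss of Mai & Liao (2019a) depends on no parameter at all. This suggests a question: *is the square loss the top of a ranking that is itself independent of the parameters?* Such a ranking would allow a choice between two losses with no knowledge of the data. Our findings are as follows.

- There is such a ranking, given by the size of the index $\Gamma=\rho'\rho'''/(\rho'')^2$. The error of the loss $(1-t)_+^q$ strictly decreases in $q$ on $[1,2]$ and strictly increases on $[2,\infty)$. The losses with $q\ge2$, and the probit loss, always beat the exponential loss.
- For losses whose indices share a sign, the criterion is also necessary if dominance is required of all translates of the two losses.
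- At distance $\varepsilon$ from the separability threshold, steep losses such as the exponential loss improve on the threshold error by an amount of order $\sqrt\varepsilon$. The logistic and hinge losses improve on it by order $\varepsilon\ln(1/\varepsilon)$ only. We compute both constants. In particular, the logistic and exponential losses change order at every signal strength.

Section 2 sets up the problem. Section 3 gives the ranking and Section 4 the reversal. Section 5 presents the deterministic description on which both rest, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2. Preliminaries

Throughout, $Z\sim\mathcal N(0,1)$ has density $\varphi$, distribution function $\Phi$ and tail $Q=1-\Phi$. For a function $g$ we write $\mathbb Eg=\mathbb E[g(Z)]$ and $\|g\|^2=\mathbb Eg^2$. For boldface vectors, $\|\cdot\|$ is the Euclidean norm. We set $t_\pm=\max(\pm t,0)$, and $a\sim b$ between real quantities means $a/b\to1$.

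The samples $(\mathbf x_i,y_i)$ are independent, with $y_i$ uniform on $\{\pm1\}$ and $\mathbf x_i\sim\mathcal N(y_i\boldsymbol\mu,\mathbf C)$ given $y_i$, where $\mathbf C$ is positive definite. We study

$$\hat{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta\in\mathbb R^p}\frac1n\sum_{i=1}^n\rho(y_i\mathbf x_i^{\mathsf T}\boldsymbol\beta).\tag{1}$$

The classification error of $\boldsymbol\beta$ is $\mathrm{Err}(\boldsymbol\beta)=Q\big(\boldsymbol\mu^{\mathsf T}\boldsymbol\beta/\sqrt{\boldsymbol\beta^{\mathsf T}\mathbf C\boldsymbol\beta}\big)$.

For $\Delta>0$, define $\tau>0$ and $\gamma_*$ by

$$\Delta^2\,\mathbb E(Z-\tau)_+=\tau Q(\tau),\qquad\gamma_*=Q(\tau).\tag{2}$$

The root $\tau$ is unique because $\mathbb E[Z-\tau\mid Z>\tau]$ is decreasing. The number $\gamma_*$ is the known separability threshold for $p/n$ (Mignacco et al., 2020; Deng et al., 2022). Above it, a nonincreasing loss does not single out a classifier through (1), so we work below it.

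**Assumption 1** (Growth rate). *The signal strength $\Delta^2=\boldsymbol\mu^{\mathsf T}\mathbf C^{-1}\boldsymbol\mu>0$ is fixed, and $p/n\to\gamma\in(0,\gamma_*)$.*

**Assumption 2** (Loss function). *The function $\rho:\mathbb R\to\mathbb R$ is convex and nonincreasing, with $\inf\rho=0$. It is differentiable at $0$, with $\rho'(0)<0$.*

We write $\psi=-\rho'$, which is set-valued at kinks. Under these assumptions, Theorem 3 below shows that

$$\mathrm{Err}(\hat{\boldsymbol\beta})\to Q\big(M_\rho(\gamma,\Delta)\big)$$

in probability, for a deterministic $M_\rho\in(0,\Delta)$.

We say that $\rho_1$ *dominates* $\rho_2$ if $M_{\rho_1}\ge M_{\rho_2}$ for all $\Delta>0$ and all $\gamma\in(0,\gamma_*)$. We write $\rho_1\succ\rho_2$ if the inequality is always strict.

## 3. Main Results and Rankings

Call a loss *regular* if it satisfies Assumption 2, is continuously differentiable, and is $C^3$ with $\rho''>0$ on the set $\{\psi>0\}$. On that set, its *index* is

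$$\Gamma(t)=\frac{\rho'(t)\rho'''(t)}{\rho''(t)^2}=\frac{\psi(t)\psi''(t)}{\psi'(t)^2}.\tag{3}$$

Thus $\Gamma\ge0$ means that $\psi$ is convex, and $\Gamma\le1$ means that $\psi$ is log-concave. Economists know (3) as the ratio of prudence to risk aversion (Carroll & Kimball, 1996). Its value at zero also governs the higher order bias of generalized empirical likelihood (Newey & Smith, 2004).

A *translate* of $\rho$ is a loss $\rho(\cdot+b)$ with $\psi(b)>0$, that is, the same loss with another margin offset.

**Theorem 1.** *Let $\rho_1,\rho_2$ be regular losses whose indices $\Gamma_1,\Gamma_2$ are both nonnegative or both nonpositive. The following are equivalent:*

1. $\sup|\Gamma_1|\le\inf|\Gamma_2|$;
2. *every translate of $\rho_1$ dominates every translate of $\rho_2$.*

*When they hold, $\rho_1\succ\rho_2$ unless $\Gamma_1$ and $\Gamma_2$ are the same constant. Moreover, $\rho_1\succ(1-t)_+$ whenever $\Gamma_1$ is nonpositive and bounded.*

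The main step of the proof is to exclude ties. If two losses have the same error, the limiting laws of their normalized dual vectors satisfy three integral identities. Condition 1 allows their distribution functions to cross at most twice, which is incompatible with these identities. We then deform $\rho_1$ into the squared hinge loss, which is optimal among nonincreasing losses. No tie occurs along the way, so the order cannot change. Counting crossings is a classical device of Karlin & Novikoff (1963) and van Zwet (1964).

The loss $(1-t)_+^q$ with $q>1$ has constant index $(q-2)/(q-1)$, and $e^{-t}$ has index $1$. For the probit loss $-\ln\Phi$, the function $\psi=\varphi/\Phi$ satisfies $-1<\psi'<0$ and $\psi''>0$ (Sampford, 1953). Hence $(\ln\psi)''=-1-\psi'<0$ and $0<\Gamma<1$. Theorem 1 gives the following rankings.

**Corollary 1.** *For $1\le q_1<q_2<2<q_3<q_4$,*

$$(1-t)_+^{q_1}\prec(1-t)_+^{q_2}\prec(1-t)_+^{2}\succ(1-t)_+^{q_3}\succ(1-t)_+^{q_4}\succ e^{-t},$$

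$$(1-t)_+^2\succ-\ln\Phi(t)\succ e^{-t}.$$

*More generally, a regular loss dominates $e^{-t}$ if $\psi$ is convex and log-concave, and is dominated by $e^{-t}$ if $\psi$ is log-convex.*

The logistic loss $\ln(1+e^{-t})$ is missing from this list. Its index $1-e^{-t}$ stays below that of the exponential loss, but changes sign. The next section shows that the conclusion then fails.

## 4. Reversals

The logistic loss is the negative log-likelihood of the labels, so one would expect it to beat the exponential loss. To test this, we fix $\Delta$ and let $\varepsilon=\gamma_*-\gamma\downarrow0$, after the limit $n,p\to\infty$. Put

$$\nu=1-\tau^2/\Delta^2>0,\qquad\omega=1+\Delta^{-2}.$$

Call a regular loss *steep* if $\psi$ is unbounded and

$$|\psi^{-1}(u)|\le K(u^{-\alpha}+u^K)\quad\text{for all }u>0,$$

for some $K<\infty$ and $\alpha\in(0,1/2)$. The exponential loss, the probit loss and $(1-t)_+^q$ with $q>1$ are steep. For a general loss we set $\psi^{-1}(u)=\sup\{t:\psi(t-)\ge u\}$.

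**Theorem 2.** *Let Assumption 2 hold and let $\varepsilon\downarrow0$.*

*(a) Suppose that $\rho$ is steep. Let $U$ have the law of $Z-\tau$ given $Z>\tau$. Let $Y=\psi^{-1}(U/k_*)$, where $k_*>0$ is the unique value for which $\mathbb E[UY]=0$. Then $\mathbb EY>0$ and*

$$M_\rho-\tau\sim\mathbb EY\,\sqrt{\frac{\nu\,\varepsilon}{\gamma_*\,\omega\,\big(\omega\,\mathbb EY^2-(\mathbb EY)^2\big)}}.\tag{4}$$

*(b) If $\rho$ is Lipschitz, then $M_\rho-\tau=o(\sqrt\varepsilon)$.*

*(c) Suppose that $\rho(t)+t$ is bounded as $t\to-\infty$ and that $\psi^{-1}$ is slowly varying at $0$, as for the logistic and hinge losses. Then*

$$M_\rho-\tau\sim\frac{\nu\Delta^2}{\omega\gamma_*\tau}\;\varepsilon\ln\frac1\varepsilon.\tag{5}$$

At the threshold, the dual variables are forced to have an unbounded limiting law. A Lipschitz loss has bounded dual variables and must cut off the tail of that law. The proof shows that this cut uses up almost all the freedom left at distance $\varepsilon$ from the threshold.

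**Corollary 2.**

1. *Fix $\Delta$, a steep loss, and a Lipschitz loss satisfying Assumption 2. For all $\gamma$ close enough to $\gamma_*$, the steep loss has strictly smaller limiting error.*
2. *The logistic loss neither dominates nor is dominated by any steep loss with $\rho'''(0)\neq0$. This includes the exponential loss, the probit loss and $(1-t)_+^q$ for $q>1$, $q\ne2$.*
3. *For every $\Delta$, the logistic loss is strictly better than the exponential loss for small $\gamma$, and strictly worse for $\gamma$ close to $\gamma_*$.*

## 5. Asymptotic Deterministic Description

We now define $M_\rho$. Given a function $g\ge0$ with $\|g\|<\infty$, set

$$M=\frac{\Delta^2}{\gamma}\,\mathbb Eg,\qquad T(z)=M+z+g(z).$$

Call $g$ a *profile* for $(\gamma,\Delta)$ if

$$\mathbb E[Zg]=-\gamma,\qquad\mathbb E[gT]=0.\tag{6}$$

It is a profile *of the loss $\rho$* if, for some $k,\sigma>0$,

$$g(z)\in k\,\psi(\sigma T(z))\quad\text{for all }z.\tag{7}$$

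Here $g(Z)$ represents a normalized dual variable and $\sigma T(Z)$ a training margin. Relation (7) says that $\sigma T(z)=\operatorname{prox}_{k\sigma\rho}(\sigma(M+z))$. So $T$ is nondecreasing, $g$ is nonincreasing, and both are $1$-Lipschitz.

Up to normalization, (6)–(7) is the system of Mai & Liao (2019b, Theorem 1) without penalty. We need it for nonsmooth and fast-growing losses, with no assumption that a solution exists, so we prove the following version.

**Theorem 3.** *Under Assumptions 1 and 2, the loss $\rho$ has exactly one profile. Let $M_\rho$ be its value of $M$. With probability tending to one, (1) has a solution, and $\mathrm{Err}(\hat{\boldsymbol\beta})\to Q(M_\rho)$ in probability, uniformly over the solutions.*

By (6), every profile satisfies

$$\|g\|^2=\gamma\Big(1-\frac{M^2}{\Delta^2}\Big),\qquad\frac1{M^2}=\frac1{\Delta^2}+\frac{\gamma}{\Delta^4}\,\frac{\|g\|^2}{(\mathbb Eg)^2}.\tag{8}$$

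The second identity is the error formula of Mai & Liao (2019a). Expanding the square shows that two profiles for the same $(\gamma,\Delta)$ satisfy

$$\mathbb E[g_2T_1]=-\frac12\|g_1-g_2\|^2-\frac{\gamma}{2\Delta^2}(M_1-M_2)^2\le0.\tag{9}$$

The projection argument of Mai & Liao (2019a) now carries over to nonnegative dual variables. Let $g_1=k(1-\sigma T_1)_+$ be the profile of the squared hinge loss, and let $g_2$ be any profile. By (9),

$$\mathbb Eg_2\le\mathbb E[g_2(1-\sigma T_1)]\le\|g_2\|\,\|g_1\|/k,$$

whereas $\mathbb Eg_1=\|g_1\|^2/k$ by (6). Thus $\mathbb Eg_2/\|g_2\|\le\mathbb Eg_1/\|g_1\|$, and (8) gives the top of the ranking.

**Proposition 1.** *The squared hinge loss dominates every loss satisfying Assumption 2.*

In the description of Mai & Liao, $\sigma$ is the standard deviation of the test margin. The proof of Theorem 2 also gives its rate of divergence at the threshold. It is of order $\varepsilon^{-1/2}$ for steep losses, while for the logistic loss

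$$\sigma\sim\frac{\gamma_*\tau}{2\nu\Delta^2}\,\frac{\ln\ln(1/\varepsilon)}{\varepsilon\ln(1/\varepsilon)}.\tag{10}$$

## 6. Conclusion

For Gaussian mixtures, many pairs of margin losses can be ordered from their first three derivatives, with no reference to $n/p$, $\boldsymbol\mu$ or $\mathbf C$. The logistic loss falls outside this ranking, and near the separability threshold every steep loss beats it.

Some comparisons remain open. Theorem 1 does not compare a loss of positive index with one of negative index. We have not decided whether the logistic loss dominates the hinge loss, nor located the ratio at which the logistic and exponential losses change order. It would also be useful to know how much of the ranking survives regularization.

# Supplementary Material

## A. Proofs of the Theorems

Two objects are used throughout. The first is the conjugate

$$f(u)=\sup_t\{-ut-\rho(t)\}.$$

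It equals $+\infty$ for $u<0$ and vanishes at $0$. Its minimum $-\rho(0)<0$ is attained only at $u=\psi(0)$. Also, $u\in\psi(t)$ if and only if $-t\in\partial f(u)$, and in that case $\rho(t)+f(u)=-ut$.

The second is the function

$$g_*(z)=(-\tau-z)_+,\qquad\text{with}\quad T_*(z)=(z+\tau)_+.$$

By (2), $\mathbb Eg_*=\gamma_*\tau/\Delta^2$, and $g_*$ is a profile for $(\gamma_*,\Delta)$ with $M=\tau$. In particular $\|g_*\|^2=\gamma_*\nu$, so $\nu>0$.

The letter $K$ denotes constants that may change from line to line.

### A.1. Proof of Theorem 3

**Existence.** As in Bellec & Koriyama (2023), we obtain the solution from a convex problem in $L^2$. Consider

$$\text{minimize }F(d)=\mathbb Ef(d)\quad\text{subject to}\quad N(d)+\mathbb E[Zd]\le0,\tag{11}$$

where $N(d)=\sqrt{\gamma\|d\|^2+\Delta^2(\mathbb Ed)^2}$.

The functional $F$ is convex and, by Fatou's lemma, lower semicontinuous. If $F(d)\le0$, then $d\ge0$ and $\mathbb Ed\le\rho(-1)$, because $f(u)\ge u-\rho(-1)$. If $d$ is also feasible, then for every $L>0$,

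$$\sqrt\gamma\,\|d\|\le L\,\mathbb Ed+\|d\|\,\|Z1_{|Z|>L}\|.\tag{12}$$

For large $L$ this bounds $\|d\|$. A minimizer $d$ therefore exists by weak compactness.

Since $\gamma<\gamma_*$, we have $N(g_*)<\gamma_*=-\mathbb E[Zg_*]$. So for large $L$, a small multiple of $\min(g_*,L)$ is strictly feasible and has $F<0$. Hence $d\neq0$, and there is a Lagrange multiplier $\sigma\ge0$. If $\sigma=0$, then $d\equiv\psi(0)$, which is infeasible. Thus $\sigma>0$, the constraint is active, and

$$-\sigma\Big(\frac{\gamma d+\Delta^2\mathbb Ed}{N(d)}+Z\Big)\in\partial f(d)\quad\text{almost surely.}$$

With $k=\gamma/N(d)$, a version of $g=kd$ satisfies (6) and (7). We record that

$$M_\rho=\frac{\Delta^2\,\mathbb Ed}{-\mathbb E[Zd]}.\tag{13}$$

**Uniqueness.** For two profiles of $\rho$, the monotonicity of $\psi$ gives

$$\mathbb E[(g_1/k_1-g_2/k_2)(\sigma_1T_1-\sigma_2T_2)]\le0.$$

By (6) and (9), the left side is positive unless $g_1=g_2$.

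**Convergence.** After whitening and rotating, the objective in (1) becomes $L_n(\boldsymbol\theta)=\frac1n\sum_i\rho((\mathbf A\boldsymbol\theta)_i)$. Here $\mathbf A=[\mathbf s,\mathbf G]$ has independent entries, with $s_i\sim\mathcal N(\Delta,1)$ and $G_{ij}\sim\mathcal N(0,1)$. For $\boldsymbol\theta=(x,\mathbf b)$ the error is $Q(\Delta x/\|\boldsymbol\theta\|)$.

We use the Gaussian min-max theorem (Thrampoulidis et al., 2015), conditionally on $\mathbf s$. Let $\mathcal B,\mathcal U$ be compact, let $\chi$ be continuous, and let $\mathbf w,\mathbf h$ be independent standard Gaussian vectors. Put

$$P=\min_{\mathbf b\in\mathcal B}\max_{\mathbf u\in\mathcal U}\{\mathbf u^{\mathsf T}\mathbf G\mathbf b+\chi(\mathbf u)\},\qquad P'=\min_{\mathbf b\in\mathcal B}\max_{\mathbf u\in\mathcal U}\{\|\mathbf b\|\mathbf w^{\mathsf T}\mathbf u+\|\mathbf u\|\mathbf h^{\mathsf T}\mathbf b+\chi(\mathbf u)\}.$$

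Then $\Pr(P<c)\le2\Pr(P'\le c)$ for every $c$. If the sets are convex and $\chi$ is concave, then also $\Pr(P>c)\le2\Pr(P'\ge c)$.

Let $a=M_\rho/\Delta$ and $V=-F(d)$. By (6), $V=\mathbb E\rho(\sigma T)$. Since $d$ is not constant, $V<\rho(0)$. Fix a large constant $R$, and then a small $\eta>0$. The bounds below hold with probability tending to one.

*Step 1: $\inf L_n\le V+\eta$.* Decrease $g$ slightly on a bounded interval where it is positive. This gives $\tilde g$ with $\|\tilde g\|<\|g\|$ and $\mathbb E\rho(\sigma(M+Z+\tilde g))<V+\eta$. Let

$$\mathcal C=\Big\{\mathbf t:\tfrac1n\textstyle\sum_i\rho(t_i)\le V+\eta,\ \|\mathbf t\|\le R\sqrt n\Big\},\qquad x=\sigma a,\qquad r=\sigma\sqrt{1-a^2}.$$

Then $P=\min_{\|\mathbf b\|\le r}\operatorname{dist}(x\mathbf s+\mathbf G\mathbf b,\mathcal C)$ has the convex form above, with $\mathcal U$ the unit ball and $\chi(\mathbf u)=\min_{\mathbf t\in\mathcal C}\mathbf u^{\mathsf T}(x\mathbf s-\mathbf t)$. The choice $\mathbf b=-r\mathbf h/\|\mathbf h\|$ gives

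$$P'\le\big(\|x\mathbf s+r\mathbf w-\mathbf t\|-r\|\mathbf h\|\big)_+\quad\text{for all }\mathbf t\in\mathcal C.$$

Write $xs_i+rw_i=\sigma(M+Z_i)$, where the $Z_i$ are independent standard Gaussians. Take $t_i=\sigma(M+Z_i+\tilde g(Z_i))$. By (8), $\sigma\|g\|=r\sqrt\gamma$, so the law of large numbers gives $\mathbf t\in\mathcal C$ and $P'\le0$. Letting $c\downarrow0$ in the theorem yields $\Pr(P>0)\le2\Pr(P'>0)\to0$, which proves the claim.

*Step 2: other directions are worse.* Let

$$\mathcal U=\Big\{\mathbf u:\tfrac1n\textstyle\sum_if(u_i)\le-V+\eta,\ \|\mathbf u\|\le R\sqrt n\Big\},\qquad H(\boldsymbol\theta)=\max_{\mathbf u\in\mathcal U}\frac{-\mathbf u^{\mathsf T}\mathbf A\boldsymbol\theta}{n}.$$

The function $H$ is positively homogeneous, and Fenchel's inequality gives $L_n\ge V-\eta+H$.

Fix $x\in[-1,1]$, and let $\mathcal B$ be the sphere of radius $r=\sqrt{1-x^2}$. Apply the theorem with $-\mathbf G$ and $-\mathbf w$, and choose $u_i=d(x(s_i-\Delta)+rw_i)$ in $P'$. Up to an error vanishing in probability,

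$$\min_{\mathbf b\in\mathcal B}H(x,\mathbf b)\ge\frac{\gamma-x\Delta\mathbb Eg-r\sqrt\gamma\|g\|}{k}=\frac\gamma k\Big(1-xa-r\sqrt{1-a^2}\Big)\ge\frac{\gamma(x-a)^2}{2k}.$$

The Lipschitz constant of $H$ is at most $R\|\mathbf A\|_{\rm op}/\sqrt n\le K$. Fix $\zeta>0$. A finite net of values of $x$ then gives $H(\boldsymbol\theta)\ge c\|\boldsymbol\theta\|$ whenever $|x/\|\boldsymbol\theta\|-a|\ge\zeta$, with $c>0$ independent of $\eta$.

Convexity of $\rho$ also gives $L_n(\boldsymbol\theta)\ge\rho(0)-K\|\boldsymbol\theta\|$. For small $\eta$, the two bounds together imply $L_n>V+\eta$ at every such $\boldsymbol\theta$ and at $\mathbf 0$. By Step 1, none of these points is a minimizer.

*Step 3: a minimizer exists.* Repeat Step 2 with $\mathcal U=\{\mathbf u\ge0:\|\mathbf u\|\le R\sqrt n\}$ and with $g_*$ in place of $d$. By Cauchy–Schwarz, the lower bound is now at least $\gamma_*-N(g_*)>0$ for every $x$. So each $\boldsymbol\theta\ne\mathbf 0$ has a negative margin, and the convex function $L_n$ tends to infinity along every ray. ∎

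### A.2. Proof of Theorem 1

For a regular loss, $f'=-\psi^{-1}$ on $(0,\sup\psi)$. Regarding the index as a function of $u=\psi(t)$, we obtain

$$\frac{d\ln f''(u)}{d\ln u}=-\Gamma.\tag{14}$$

If $\Gamma$ is bounded, then $f'$ cannot diverge at a finite positive point. In that case $\psi$ is unbounded and $f$ grows at most polynomially. If $\Gamma\ge0$, then $\psi$ is convex and is again unbounded.

By (7), the inverse of the profile is

$$x(u)=\frac{\psi^{-1}(u/k)}{\sigma}-u-M,\qquad0<u<\sup g.\tag{15}$$

This also holds for the hinge loss. Set $x(u)=-\infty$ for $u\ge\sup g$. Since $g(z)>u$ exactly when $z<x(u)$, Fubini's theorem gives

$$\mathbb Eg=\int_0^\infty\Phi(x)\,du,\qquad\|g\|^2=\int_0^\infty2u\,\Phi(x)\,du,\qquad\gamma=\int_0^\infty\varphi(x)\,du.\tag{16}$$

**Lemma 1** (No ties). *Let $\rho_1,\rho_2$ be as in Theorem 1 and satisfy condition 1. If $M_{\rho_1}=M_{\rho_2}$ at some $(\gamma,\Delta)$, then $\Gamma_1$ and $\Gamma_2$ are the same constant. If $\Gamma_1$ is nonpositive and bounded, then $\rho_1$ never ties with the hinge loss.*

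*Proof.* Let $\delta=\Phi(x_1)-\Phi(x_2)$. A tie gives $\mathbb Eg_1=\mathbb Eg_2$ and, by (8), $\|g_1\|=\|g_2\|$. Hence (16) yields

$$\int\delta\,du=\int u\,\delta\,du=\int\big(\varphi(x_1)-\varphi(x_2)\big)\,du=0.\tag{17}$$

As $\Gamma_1$ is bounded, $x_1$ is finite on $(0,\infty)$. Where $x_j$ is finite, we have $x_j'=-1-w_j$ with $w_j(u)=f_j''(u/k_j)/(k_j\sigma_j)$. Thus $(x_1-x_2)'=w_2-w_1$, and (14) gives the following.

- If the indices are nonnegative, then $x_1$ is convex and $w_2/w_1$ is nonincreasing. So $x_1-x_2$ first rises and then falls, and $J=\{\delta>0\}$ is an interval.
- If the indices are nonpositive, then $x_1$ is concave and $w_2/w_1$ is nondecreasing. So $x_1-x_2$ first falls and then rises, possibly to $+\infty$, and $J=\{\delta<0\}$ is an interval. The same holds for the hinge loss, for which $w_2=0$ on $(0,k_2)$ and $x_2=-\infty$ afterwards.

Suppose first that $J$ is empty or has an endpoint at $0$ or $\infty$. Then $(u-u_0)\delta$ has constant sign for some $u_0\ge0$, and (17) forces $\delta=0$ almost everywhere.

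Otherwise, let $l$ be the affine function that agrees with $x_1$ at the two endpoints of $J$. In both cases above, $(l-x_1)\delta\ge0$ everywhere. Since $\varphi'(z)=-z\varphi(z)$,

$$\varphi(x_1)-\varphi(x_2)+l\,\delta=\int_{x_2}^{x_1}(x_1-z)\varphi(z)\,dz+(l-x_1)\delta.$$

The integral on the right is positive wherever $x_1\ne x_2$, whichever of the two is larger. By (17), the left side integrates to zero in $u$. So again $x_1=x_2$ almost everywhere.

For the hinge loss this is impossible, because $x_1$ is finite. For regular $\rho_2$ it gives $w_1=w_2$, so $\Gamma_1$ and $\Gamma_2$ have the same range by (14). Under condition 1, this range is a single point. ∎

**Condition 1 implies condition 2.** Condition 1 is unchanged by translation, so it suffices to compare $\rho_1$ with $\rho_2$.

If the indices are the same constant, integrating (14) shows that $\psi_2(t)=c\,\psi_1(c't)$ for some $c,c'>0$. The two losses then have the same profile. We now exclude this case, and we also allow $\rho_2$ to be the hinge loss as in the statement.

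Let $f_{\rm sq}(u)=u^2/2-u$ for $u\ge0$, the conjugate of $(1-t)_+^2/2$. For $\lambda\in[0,1]$, put

$$f^\lambda=(1-\lambda)f_1+\lambda f_{\rm sq}.$$

This function is strictly convex and superlinear on $[0,\infty)$, vanishes at $0$, and is negative just to the right of $0$. It is the conjugate of a regular loss $\rho^\lambda$. By (14), the index of that loss is

$$\Gamma^\lambda=\frac{(1-\lambda)f_1''}{(1-\lambda)f_1''+\lambda}\,\Gamma_1 .$$

So Lemma 1 applies to the pair $(\rho^\lambda,\rho_2)$. For regular $\rho_2$, a tie would make $\Gamma^\lambda$ and $\Gamma_2$ the same constant. Since $|\Gamma^\lambda|\le|\Gamma_1|\le\inf|\Gamma_2|$, the index $\Gamma_1$ would equal that constant too, which we have excluded. Hence $M_{\rho^\lambda}\ne M_{\rho_2}$ for all $\lambda$. At $\lambda=1$, Proposition 1 gives $M_{\rho^\lambda}>M_{\rho_2}$.

It remains to show that $M_{\rho^\lambda}$ is continuous in $\lambda$. Let $d^\lambda$ be the minimizer in (11) for $F^\lambda=\mathbb Ef^\lambda$, which is unique by strict convexity. By (12), these minimizers are bounded in $L^2$. Each has linear growth, so $\mathbb Ef_1(d^\lambda)$ and $\mathbb Ef_{\rm sq}(d^\lambda)$ are finite. If $\lambda_j\to\lambda$ and $d^{\lambda_j}\to d$ weakly, then $d$ is feasible and

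$$F^\lambda(d)\le\liminf_jF^{\lambda_j}(d^{\lambda_j})\le\lim_jF^{\lambda_j}(d^\lambda)=F^\lambda(d^\lambda).$$

Thus $d=d^\lambda$, and continuity follows from (13). The intermediate value theorem gives $M_{\rho_1}>M_{\rho_2}$.

The converse rests on an expansion at weak signal.

**Lemma 2** (Weak signal). *Let $\rho$ be regular, and let $\Delta^2=\gamma\to0$. Then*

$$2M_\rho^2=\gamma-\gamma^2-\Gamma(0)^2\gamma^3+o(\gamma^3).$$

*Proof.* Here $\gamma_*\to1/2$, so $\gamma<\gamma_*$ eventually. Also $M=\mathbb Eg$. Write $g=M-\gamma Z+g_\perp$, where $g_\perp$ is orthogonal to affine functions. By (8),

$$2M^2=\gamma-\gamma^2-\|g_\perp\|^2.\tag{18}$$

Gaussian integration by parts gives $\mathbb E|g'|=\gamma$. Since $|g'|\le1$, the Hermite expansion gives $2\|g_\perp\|^2\le\operatorname{Var}(g')\le\gamma-\gamma^2$. So $M$ is of exact order $\sqrt\gamma$.

Next, $\mathbb E|g-g(0)|=\int|g'(z)|Q(|z|)\,dz\le K\gamma$ and $g(-2)-g(2)\le K\gamma$. Hence $g=M+O(\gamma)$ on $[-2,2]$. For small $\gamma$ we have $T(-2)\le0$ and $T(2)\ge2$, so

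$$\psi(2\sigma)/\psi(0)\ge g(2)/g(-2)=1-O(\sqrt\gamma).$$

Therefore $\sigma=O(\sqrt\gamma)$, and $\sigma T\to0$ uniformly on the window $|z|\le\gamma^{-1/4}$. As $g$ is $1$-Lipschitz, the complement of the window contributes less than any power of $\gamma$ to the expectations below.

On the window, put $y=-k\sigma\psi'(\sigma T)$. Differentiating (7) gives

$$g'=-\frac y{1+y},\qquad g''=\frac{k\sigma^2\psi''(\sigma T)}{(1+y)^3}.$$

From $\mathbb E|g'|=\gamma$ we get $k\sigma|\psi'(0)|\sim\gamma$. From $g(0)\sim M$ we get $k\psi(0)\sim M$. So $g''=(\Gamma(0)+o(1))\gamma^2/M$ uniformly on the window, and Taylor's formula gives

$$\|g_\perp\|^2=\big(\Gamma(0)^2+o(1)\big)\frac{\gamma^4}{2M^2}.$$

By (18), $2M^2\sim\gamma$, and the claim follows. ∎

**Condition 2 implies condition 1.** Apply Lemma 2 to $\rho_1(\cdot+b_1)$ and $\rho_2(\cdot+b_2)$. Dominance forces $|\Gamma_1(b_1)|\le|\Gamma_2(b_2)|$ for all admissible $b_1,b_2$. ∎

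### A.3. Proof of Theorem 2

Let $\xi=M-\tau$, $D=g-g_*$ and $\Omega=\{Z<-\tau\}$. Then $T=T_*+\xi+D$, and $T_*=0$ on $\Omega$. Applying (6) and (8) to $g$ and to $g_*$ gives the exact identities

$$\|D\|^2+2\,\mathbb E[gT_*]+\frac{\gamma\xi^2}{\Delta^2}=\nu\varepsilon,\tag{19}$$

$$\mathbb ED=\frac{\gamma\xi-\tau\varepsilon}{\Delta^2}.\tag{20}$$

All three terms on the left of (19) are nonnegative. Hence $\xi$, $\|D\|$, $\|T1_\Omega\|$ and $\|T_-\|$ are $O(\sqrt\varepsilon)$. Since $g$ is $1$-Lipschitz, it follows that $g\to g_*$ pointwise and $g(z)\le K+|z|$.

The next lemma controls the region where $g_*$ is small or zero.

**Lemma 3** (Boundary layer). *Fix $\alpha\in(0,1/2)$. Suppose that $\eta\to0$, $|\xi|\le\eta$ and $T\le\eta\max(1,g^{-\alpha})$. Let $\ell=2\eta^{1/(1+\alpha)}$ and $\Omega_\ell=\{g_*\ge\ell\}$. Then $g\ge g_*/2$ on $\Omega_\ell\cap\{T\ge0\}$, and*

$$\mathbb E[|D|;\Omega_\ell^c]=o(\eta),\qquad\mathbb E[D^2;\Omega_\ell^c]+\mathbb E[gT_*]=o(\eta^2).$$

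*Proof.* On $\Omega$ we have $g=g_*+T-\xi$, and $|\xi|\le\ell/2$. This gives the first claim.

At the point $z=-\tau-\ell$, either $T<0$, or $g\ge\ell/2$ and so $T\le\eta(\ell/2)^{-\alpha}=\ell/2$. In both cases $g\le2\ell$ at that point, and hence on all of $\Omega_\ell^c$.

Where $T_*\ge\ell$ we have $T\ge T_*/2$, so

$$g\le(2\eta/T_*)^{1/\alpha}=\tfrac\ell2\,(\ell/T_*)^{1/\alpha}.$$

Integrate separately over $|z+\tau|<\ell$ and $z+\tau\ge\ell$, using $1/\alpha>2$. The two quantities in the statement are $O(\ell^2)=o(\eta)$ and $O(\ell^3)=o(\eta^2)$. ∎

**Part (a).** The map $k\mapsto\mathbb E[U\psi^{-1}(U/k)]$ is continuous and strictly increasing, and takes both signs. So $k_*$ is well defined. As $Y$ is a strictly decreasing function of $U$, we have $\mathbb EU\,\mathbb EY>\mathbb E[UY]=0$.

By (6) and (7), $\mathbb E[g\,\psi^{-1}(g/k)]=0$, where the integrand is zero when $g=0$. For each fixed $k'$, dominated convergence gives

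$$\mathbb E[g\,\psi^{-1}(g/k')]\to\gamma_*\,\mathbb E[U\psi^{-1}(U/k')].$$

By monotonicity in $k'$, we get $k\to k_*$. Thus $\sigma T\to\psi^{-1}(g_*/k_*)$ on $\Omega$. Fatou's lemma and $\|T1_\Omega\|=O(\sqrt\varepsilon)$ then give $1/\sigma=O(\sqrt\varepsilon)$.

Lemma 3 therefore applies with $\eta=K\sqrt\varepsilon$. On $\Omega_\ell$ it gives $\sigma|T|\le K\big(g_*^{-\alpha}+(1+|Z|)^K\big)$, which is square integrable on $\Omega$. Hence

$$\sigma\,\mathbb E[T;\Omega_\ell]\to\gamma_*\mathbb EY,\qquad\sigma^2\,\mathbb E[T^2;\Omega_\ell]\to\gamma_*\mathbb EY^2.$$

Since $D=T-\xi$ on $\Omega_\ell$, the identities (20) and (19) become

$$\omega\xi=\frac{\mathbb EY}\sigma+o(\sqrt\varepsilon),\qquad\frac{\mathbb EY^2}{\sigma^2}-\frac{2\xi\,\mathbb EY}\sigma+\omega\xi^2=\frac{\nu\varepsilon}{\gamma_*}+o(\varepsilon).$$

Eliminating $\xi$ gives $\sigma^{-2}\big(\mathbb EY^2-(\mathbb EY)^2/\omega\big)\sim\nu\varepsilon/\gamma_*$, and (4) follows.

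**Part (b).** Since $g\le k\sup\psi$ and $g_*$ is unbounded, $k\to\infty$. Where $T<0$ we have $g\ge k\psi(0)$, so

$$\{T<0\}\subset\{Z<-k\psi(0)\}.\tag{21}$$

By Cauchy–Schwarz, $\mathbb E[(1+g_*)T_-]=o(\sqrt\varepsilon)$. By (6) and (19),

$$\mathbb E[g_*T]=-\mathbb E[DT]=-\mathbb E[gT_*]-\xi\,\mathbb ED-\|D\|^2=O(\varepsilon).$$

Thus $\mathbb E[g_*T_+]=o(\sqrt\varepsilon)$. For each $\zeta>0$, splitting at $|Z+\tau|=\zeta$ gives

$$\mathbb E[T_+;\Omega]+\mathbb E[g;\Omega^c]\le\frac{\mathbb E[g_*T_+]+\mathbb E[gT_*]}\zeta+K\sqrt{\zeta\varepsilon}.$$

The left side is therefore $o(\sqrt\varepsilon)$, and $\mathbb ED=-\gamma_*\xi+o(\sqrt\varepsilon)$. Comparing with (20) yields $\xi=o(\sqrt\varepsilon)$.

**Part (c).** Here $\sup\psi=1$ and $\int_{-\infty}^0(1-\psi)<\infty$. As in (b), $k\to\infty$ and (21) holds. Put

$$t_0=\psi^{-1}(1/k)/\sigma,$$

so that $1/\sigma=O(t_0)$.

*The positive part of $T$.* Where $g>0$, (7) gives $\psi^{-1}(2g/k)\le\sigma T\le\psi^{-1}(g/k)$. By slow variation, $T/t_0\to1$ on $\Omega$, and so $t_0\to0$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) states that $\psi^{-1}(vu)\le2v^{-1/4}\psi^{-1}(u)$ for all $v\in(0,1]$ and all small $u$. Hence $T\le2t_0\max(1,g^{-1/4})$.

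Lemma 3 applies with $\alpha=1/4$ and $\eta=2t_0+|\xi|$. Dominated convergence gives

$$\mathbb E[gT_+]\sim t_0\,\mathbb Eg_*,\qquad\mathbb E[T_+;\Omega_\ell]\sim\gamma_*t_0,\qquad\|T_+1_{\Omega_\ell}\|=O(t_0).\tag{22}$$

*The negative part of $T$.* Let $B=M+k$ and $W=(-Z-B)_+$. Then $B\sim k$, and

$$T_-=W+S,\qquad S=\min(T_-,k-g).$$

For $t<0$ we have $|t|(1-\psi(t))\le\int_t^0(1-\psi)\le K$. Therefore $(k-g)T_-\le Kk/\sigma$, which also bounds $S^2$ and $WS$. Since $T'+|g'|=1$,

$$\int S\,dz\le\int_{T<0}(k-g)T'\,dz+\int T_-|g'|\,dz=\frac{2k}\sigma\int_{-\infty}^0(1-\psi).$$

The equality holds because each of the two integrals is the area between the curve $(T,g)$, for $T<0$, and the level $k$.

By (21), the expectations of $S$, $S^2$, $WS$ and $(k-g)T_-$ are thus $O(t_0k^{-j})$ for every $j$. Consequently,

$$\mathbb E[gT_-]=k\,\mathbb EW+o(t_0),\qquad\mathbb ET_-=\mathbb EW+o(t_0),\qquad\|T_-\|^2=\mathbb EW^2+o(t_0/k^2).$$

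The Gaussian tail expansions give $\mathbb EW\sim\varphi(B)/B^2$ and $\mathbb EW^2\sim2\varphi(B)/B^3$.

*Matching the two parts.* Since $\mathbb E[gT]=0$, (22) gives $t_0\,\mathbb Eg_*\sim k\,\mathbb EW$. It follows that

$$\mathbb ET_-=o(t_0),\qquad\|T_-\|^2\sim\frac{2\varphi(B)}{B^3}\sim\frac{2t_0\,\mathbb Eg_*}{k^2},\qquad t_0=o(\|T_-\|).\tag{23}$$

By Lemma 3 and (22), identity (20) now reads

$$\omega\xi=t_0+o(\eta)+O(\varepsilon).\tag{24}$$

In particular $\eta=O(t_0+\varepsilon)$. In the same way, (19) reads

$$\nu\varepsilon=\|T_-\|^2+O\big(\eta\|T_-\|+\eta^2\big),$$

so $\|T_-\|^2\sim\nu\varepsilon$. By (23),

$$k^2\sim2\ln\frac1\varepsilon,\qquad t_0\sim\frac{\nu\,\varepsilon\ln(1/\varepsilon)}{\mathbb Eg_*}.$$

Thus $\varepsilon=o(t_0)$, and (24) gives $\xi\sim t_0/\omega$, which is (5).

For the logistic loss, $\psi^{-1}(1/k)=\ln(k-1)\sim\frac12\ln\ln(1/\varepsilon)$. The definition of $t_0$ then gives (10). ∎

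### A.4. Proof of Corollary 2

Claim 1 follows from parts (a) and (b) of Theorem 2.

The logistic loss has $\Gamma(0)=0$. By Lemma 2, it beats any regular loss with $\rho'''(0)\ne0$ when $\Delta^2=\gamma$ is small. Together with claim 1, this proves claim 2.

For claim 3, it remains to let $\gamma\to0$ with $\Delta$ fixed. For either loss, let $d_\gamma$ solve (11), and put $e_s=\psi(s(\Delta+Z))$. The strictly convex function $s\mapsto\mathbb E\rho(s(\Delta+Z))$ is minimized at $s_0=\Delta$ for the exponential loss and at $s_0=2\Delta$ for the logistic loss. Write $d_0=e_{s_0}$, so that $\mathbb E[(\Delta+Z)d_0]=0$.

For $s>s_0$ we have $\mathbb E[(\Delta+Z)e_s]<0$, so $e_s$ is feasible in (11) for small $\gamma$. Letting $s\downarrow s_0$ gives $\limsup F(d_\gamma)\le F(d_0)$. Feasibility of $d_\gamma$ gives $\mathbb E[(\Delta+Z)d_\gamma]\le0$. Since $f'(d_0)=-s_0(\Delta+Z)$,

$$0\le\mathbb E\big[f(d_\gamma)-f(d_0)-f'(d_0)(d_\gamma-d_0)\big]\le F(d_\gamma)-F(d_0),$$

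and the middle term tends to zero.

For the logistic loss $f''\ge4$, so $d_\gamma\to d_0$ in $L^2$. A change of measure from $\mathcal N(\Delta,1)$ to $\mathcal N(0,1)$ gives $\mathbb Ed_0=2\|d_0\|^2=\frac12e^{-\Delta^2/2}\,\mathbb E\operatorname{sech}(\Delta Z)$. Hence

$$\frac{\|d_\gamma\|^2}{(\mathbb Ed_\gamma)^2}\to\frac{e^{\Delta^2/2}}{\mathbb E\operatorname{sech}(\Delta Z)}<e^{\Delta^2}.$$

The last step uses $\operatorname{sech}x>e^{-x^2/2}$ for $x\neq0$ and Jensen's inequality.

For the exponential loss, the integrand above is at least $(\sqrt{d_\gamma}-\sqrt{d_0})^2$. So $\mathbb Ed_\gamma\to\mathbb Ed_0$, and Fatou's lemma gives

$$\liminf\frac{\|d_\gamma\|^2}{(\mathbb Ed_\gamma)^2}\ge\frac{\|d_0\|^2}{(\mathbb Ed_0)^2}=e^{\Delta^2}.$$

By (8), the logistic loss has the larger value of $M$ for all small $\gamma$. ∎
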